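# Which Functions Are Gap Functions? Characterizing and Ranking Integer Programming Models with Nonnegative Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The gap function of an integer programming model records the error of the linear programming relaxation at each right-hand side. Its expectation and extrema have been proposed as measures of model quality. Several necessary properties of gap functions are known. In this paper, we give necessary and sufficient conditions for models with nonnegative integer data. A function on the nonnegative integer vectors is an absolute gap function exactly when it vanishes at a positive multiple of each vector and is subadditive, with integer defect, on each of finitely many rational polyhedral cones covering the orthant. On the integer points of a bounded hyper-rectangle, values on different rays can be prescribed independently. We then ask whether one model is at least as good as another on every hyper-rectangle with integer corners anchored at the origin. This is decidable for the supremum and infimum metrics. For the expected absolute or relative gap under the uniform distribution, discrete or continuous, it is undecidable, even for one fixed constraint matrix. Finally, for a model with $n$ variables, the uniform expected absolute gap on such a set is at most $n/(n+1)$ times the supremum, which is sharp for discrete sets.

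**Keywords:** Gap function, value function, subadditivity, Gomory function, undecidability

## 1 Introduction

Ajayi et al. (2022) evaluate an integer programming model through its gap functions, which compare the values of the integer program and its relaxation as the right-hand side varies. They consider the expectation, supremum, and infimum of the absolute and relative gaps, and they observe that these metrics can rank two models differently. They also prove that the absolute gap function is a minimum of finitely many Gomory functions. This raises a converse question: *which functions are gap functions?* The answer determines what the metrics can do, and in particular how hard it is to rank two models when the range of right-hand sides is not known in advance.

For value functions, the converse question was settled by Blair and Jeroslow (1982), who identify them with the Gomory functions. Basu et al. (2019) use related functions to characterize the sets that mixed-integer programs represent. These results do not settle the question for gap functions. A gap function is a difference of two value functions that must come from the same data, and on integral right-hand sides the difference determines neither term.

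Earlier work on gap functions starts from a given model. Gomory (1965) finds periodicity deep inside the cone of an optimal basis, and Hoşten and Thomas (2003) study the models whose group relaxations are always exact. Hoşten and Sturmfels (2007) show that the gap function has a rational generating function. They and Eisenbrand and Shmonin (2008) compute the largest gap in polynomial time in fixed dimension. Oertel et al. (2020) study asymptotic distributions of sparsity and proximity functions, and Alfant et al. (2023) extend the gap metrics to mixed-integer programs. To our knowledge, no characterization of gap functions has been given.

We give one for models with nonnegative integer data, on the integer orthant (Section 3) and on finite discrete sets (Section 4). The necessity of our conditions is elementary, and the contribution is their sufficiency. The proof builds a relaxation whose value function bends so sharply between cones that the cones cannot interact. The bending function is borrowed from the proof of the toric Chow lemma (Cox et al. 2011).

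Section 5 characterizes the integer-valued differences of two gap functions. Section 6 uses this to classify the ranking problem for twelve metrics, as summarized in Table 1. Hilbert's tenth problem has been applied to integer programs with quadratic constraints (Jeroslow 1973) and to inequalities between counting functions (Ioannidis and Ramakrishnan 1995), and our encoding of polynomials by counts follows the latter pattern. Here, however, the programs are linear, the matrix is fixed, and the functions being averaged are bounded. Section 7 extends an inequality of Zhai (2011) to obtain a sharp restriction on models with few variables.

| Gap Function | RHS Set | Expectation | Supremum | Infimum |
|---|---|---|---|---|
| Absolute | Discrete set | Undecidable | Decidable | Decidable |
| Absolute | Hyper-rectangle | Undecidable | Decidable | Decidable |
| Relative | Discrete set | Undecidable | Decidable | Decidable |
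| Relative | Hyper-rectangle | Undecidable | Decidable | Decidable |

Table 1: Deciding whether one model is at least as good as another on $\{0\le\beta\le b\}$ for every positive integer vector $b$. Expectations are uniform.

All proofs are in the appendices.

## 2 Preliminaries

Two examples suggest the form of the answer. Write $\{t\}=t-\lfloor t\rfloor$.

**Example 1.** The models $\max\{x\mid 2x\le\beta,\ x\in\mathbb Z_+\}$ and $\max\{x\mid 3x\le\beta,\ x\in\mathbb Z_+\}$ have absolute gaps $\{\beta/2\}$ and $\{\beta/3\}$. The smaller of the two is a bounded, periodic minimum of Gomory functions. It vanishes at 2 and 3 but not at 5. It is therefore not a gap function, because with one row the relaxation's value is linear and the gap is subadditive. $\square$

**Example 2.** The model $\max\{x\mid 2x\le\beta_1,\ 2x\le\beta_2,\ x\in\mathbb Z_+\}$ has absolute gap $\{\min(\beta_1,\beta_2)/2\}$. This vanishes at $(1,0)$ and $(0,1)$ but not at $(1,1)$, so it is not subadditive. It is subadditive on each of the cones $\beta_1\le\beta_2$ and $\beta_1\ge\beta_2$. $\square$

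### 2.1 Models and Metrics

We use the nonnegative setting in which Ajayi et al. (2022) formulate their metrics. The following assumption holds throughout, except in Proposition 2.

**A1.** *A model is a pair $(A,c)$ with $A\in\mathbb Z_+^{m\times n}$ and $c\in\mathbb Z_+^n$, where every column $a^j$ of $A$ is nonzero.*

For $\beta\in\mathbb R^m_+$, let
$$z_{LP}(\beta)=\max\{c^Tx\mid Ax\le\beta,\ x\in\mathbb R^n_+\},\qquad z_{IP}(\beta)=\max\{c^Tx\mid Ax\le\beta,\ x\in\mathbb Z^n_+\}.$$
The *absolute gap function* is $\Gamma=z_{LP}-z_{IP}$. The *relative gap function* is $\gamma=z_{IP}/z_{LP}$, defined where $z_{LP}>0$. The unqualified term "gap function" means the restriction of $\Gamma$ to $\mathbb Z^m_+$. Primes mark the functions of a second model, $|\beta|$ is the $\ell_1$ norm, and $\mathbf 1$ is the vector of ones.

The function $z_{IP}$ is superadditive, and $z_{IP}(\beta)=z_{IP}(\lfloor\beta\rfloor)$. By duality, $z_{LP}(\beta)=\min_k\beta^Tv^k$, where the $v^k$ are the extreme points of $\{v\ge0\mid A^Tv\ge c\}$. Rounding down an optimal solution of the relaxation gives $0\le\Gamma\le|c|$.

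For an integer vector $b\ge\mathbf 1$, let $\mathcal B(0,b)=\prod_i[0,b_i]$ and $\widehat{\mathcal B}(0,b)=\mathcal B(0,b)\cap\mathbb Z^m$. A *metric* is the uniform expectation, supremum, or infimum of $\Gamma$ or $\gamma$ over one of these two sets. For $\gamma$, we assume $c\ne0$ and restrict to the points where $z_{LP}>0$. For the infimum of $\Gamma$, we remove $[0,1)^m$ to exclude the trivial zero at the origin.

### 2.2 Arrangements

A *conic cover* is a finite family of closed rational polyhedral cones with union $\mathbb R^m_+$. An *arrangement* is a finite set $H$ of nonzero integer linear forms on $\mathbb R^m$ that includes the coordinate forms. Its *cells* are the cones
$$\{\beta\in\mathbb R^m_+\mid \epsilon_hh(\beta)\ge0\text{ for all }h\in H\},\qquad\epsilon\in\{-1,1\}^H.$$
Vectors $\alpha,\beta\in\mathbb R^m_+$ are *compatible* if they lie in a common cell, that is, if $h(\alpha)h(\beta)\ge0$ for all $h\in H$. Define
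$$\Lambda=1+\sum_{h\in H}\|h\|_\infty,\qquad L_H(\beta)=\Lambda|\beta|-\sum_{h\in H}|h(\beta)|\quad(\beta\in\mathbb R^m_+).$$

**Lemma 1.**

*(I) For every conic cover, there is an arrangement each of whose cells lies in a cone of the cover.*

*(II) $L_H$ is concave, linear on each cell, and integral on $\mathbb Z^m_+$. For $\alpha,\beta\in\mathbb R^m_+$, we have $|\beta|\le L_H(\alpha+\beta)-L_H(\alpha)\le2\Lambda|\beta|$.*

*(III) If $\alpha,\beta\in\mathbb Z^m_+$ are not compatible, then $L_H(\alpha+\beta)\ge L_H(\alpha)+L_H(\beta)+2$.*

### 2.3 Definable Sets

A set of integer vectors is *definable* if it can be described by linear inequalities with integer coefficients, Boolean operations, and quantifiers over the integers. We use two results of Presburger (1929); see also Woods (2015). First, the truth of sentences in this language is decidable. Second, every definable set is a Boolean combination of integer linear inequalities and congruences.

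## 3 Gap Functions over the Integer Orthant

The following theorem answers our main question. It does not assume that $g$ is bounded, periodic, or computable.

**Theorem 1.** *A function $g:\mathbb Z^m_+\to\mathbb R$ is the gap function of a model satisfying A1 if and only if both of the following hold.*

*(G1) For every $\beta\in\mathbb Z^m_+$, there is an integer $k\ge1$ with $g(k\beta)=0$.*

*(G2) There is a conic cover such that $g(\alpha)+g(\beta)-g(\alpha+\beta)\in\mathbb Z_+$ whenever $\alpha,\beta\in\mathbb Z^m_+$ lie in a common cone of the cover.*

The model has exactly $m$ rows, with no auxiliary constraints. It comes from the next proposition, in which one matrix serves many functions $g$.

**Proposition 1.** *Let $H$ be an arrangement, $N$ a positive integer, and $\tau$ a map from $\mathbb Z^m_+$ to a finite set. There is a matrix $A$, depending only on $H,N,\tau$, with the following property.*

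*Let $M$ be a positive integer, and let $\psi:\mathbb R^m_+\to\mathbb R$ be concave, nondecreasing, and linear on each cell. Suppose $g:\mathbb Z^m_+\to[0,M]$ satisfies:*

*(i) $g(\beta)$ depends only on $\tau(\beta)$;*

*(ii) $g$ vanishes on $N\mathbb Z^m_+$;*

*(iii) $g(\alpha+\beta)\le g(\alpha)+g(\beta)$ for compatible $\alpha,\beta$;*

*(iv) $\psi-g$ is integral on $\mathbb Z^m_+$.*

*Put $L=\psi+ML_H$ and $c_j=L(a^j)-g(a^j)$. Then $(A,c)$ is a model with $z_{LP}=L$ and gap function $g$.*

Recall that the *Gomory functions* form the smallest class that contains the rational linear forms and is closed under nonnegative rational combinations, ceilings, and maxima. Theorem 1 gives a counterpart to the theorem of Blair and Jeroslow (1982).

**Corollary 1.** *Some positive integer multiple of $g:\mathbb Z^m_+\to\mathbb R$ is a gap function if and only if $g$ is bounded and agrees with a Gomory function on the integer points of each cone of some conic cover.*

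It also identifies the possible sets of right-hand sides at which a formulation is perfect.

**Corollary 2.** *A set $S\subseteq\mathbb Z^m_+$ is the zero set of a gap function if and only if it contains a positive integer multiple of every $\beta\in\mathbb Z^m_+$ and its intersection with each cone of some conic cover is closed under addition.*

## 4 Gap Functions over a Discrete Set

On a finite set, the cones can be made so narrow that only rays matter. All rays start at the origin.

**Theorem 2.** *A function $g:\widehat{\mathcal B}(0,b)\to\mathbb Q_+$ with $g(0)=0$ is the restriction of a gap function if and only if*
$$g(\alpha)+g(\beta)-g(\alpha+\beta)\in\mathbb Z_+$$
*for all $\alpha,\beta\in\mathbb Z^m_+$ on a common ray with $\alpha+\beta\le b$.*

Thus, when the number of variables is unrestricted, the gaps along one ray of $\widehat{\mathcal B}(0,b)$ impose no condition on the gaps along any other. For example, every nonnegative rational function on $\{0,1\}^m$ that vanishes at the origin occurs. There is a similar statement for relative gaps near one.

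**Corollary 3.** *For $\lambda:\widehat{\mathcal B}(0,b)\setminus\{0\}\to\mathbb Q_+$, the following are equivalent.*

*(I) The function $|\beta|\lambda(\beta)$ is subadditive along every ray, within its domain.*

*(II) For every sufficiently small rational $\varepsilon>0$, some model has $z_{LP}>0$ and $\gamma=1-\varepsilon\lambda$ on $\widehat{\mathcal B}(0,b)\setminus\{0\}$.*

## 5 Differences of Gap Functions

A comparison of two models depends on the difference of their gap functions. Subadditivity places no restriction on this difference.

**Theorem 3.**

*(I) A function $d:\mathbb Z^m_+\to\mathbb Z$ is a difference of two gap functions if and only if it is bounded, has definable level sets, and vanishes on $N_0\mathbb Z^m_+$ for some integer $N_0\ge1$.*

*(II) Fix $N_0$ and a partition of $\mathbb Z^m_+$ into finitely many definable sets. There are a matrix $A$ and an arrangement $H$ with the following property. Given the values of an integer-valued $d$ that is constant on each part and vanishes on $N_0\mathbb Z^m_+$, one can compute $c$, $c'$, and an integer $M\ge1$ such that the models $(A,c)$ and $(A,c')$ satisfy*
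$$z_{LP}=z'_{LP}=ML_H,\qquad\Gamma'(\beta)-\Gamma(\beta)=d(\lfloor\beta\rfloor)\quad\text{for all }\beta\in\mathbb R^m_+.$$

## 6 Ranking Models over All Hyper-rectangles

**Definition.** *Given a metric and two models with $m$ rows, the first* dominates *the second if its metric is at least as good for every integer $b\ge\mathbf 1$. Smaller values are better for $\Gamma$, and larger values are better for $\gamma$.*

### 6.1 Supremum and Infimum of the Gap Functions

**Theorem 4.** *For each of the eight supremum and infimum metrics, it is decidable whether one given model dominates another.*

Comparing relative gaps appears to require products of value functions. Because the absolute gap takes finitely many values on $\mathbb Z^m_+$, these products reduce to finitely many linear cases.

### 6.2 Expectation of the Gap Functions

**Theorem 5.** *There is a fixed nonnegative integer matrix $A$ such that, for each of the four expectation metrics, no algorithm decides from $c$ and $c'$ whether $(A,c)$ dominates $(A,c')$. This remains true for pairs with $z_{LP}=z'_{LP}$.*

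The proof uses the following form of the negative solution of Hilbert's tenth problem (Matiyasevich 1970, Jones 1982). There are constants $\nu$ and $\delta_0$ such that no algorithm decides whether an integer polynomial in $\nu$ variables, of degree at most $\delta_0$, has a zero in positive integers. Our matrix has $\nu+2\delta_0+1$ rows. The pair $(58,4)$ listed by Jones (1982) gives 67 rows.

Expected absolute gaps can be computed exactly for any given $b$. Hence no computable function of $c$ and $c'$ bounds the size of the smallest $b$ at which their dominance fails. Theorem 5 also covers the expected relative gap over a hyper-rectangle, the metric that Ajayi et al. (2022) do not treat.

The two models in Theorem 5 have different objectives. In a larger class of models, the difficulty also arises for two formulations of the same integer program.

**Proposition 2.** *Allow negative matrix entries and additional rows with constant right-hand sides. Then dominance in the expected absolute gap over discrete sets is undecidable for pairs of formulations that have the same objective and, for every $\beta$, the same integer feasible set.*

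## 7 Gap Functions of Models with Few Variables

Theorems 1 and 2 place no limit on the number of variables. Such a limit forces a relation between the metrics that is independent of the data and of the number of rows.

**Theorem 6.** *Consider a model with $n$ variables that satisfies A1. Let $\xi$ be uniform on $\mathcal D$, where $\mathcal D$ is $\widehat{\mathcal B}(0,b)$ or $\mathcal B(0,b)$. Then*
$$\mathbb E[\Gamma(\xi)]\le\frac n{n+1}\sup_{\beta\in\mathcal D}\Gamma(\beta).$$
*For every $n$, equality holds with both sides positive for some one-row model and some discrete set.*

Zhai (2011, Lemma 3) proves, in work on numerical semigroups, that the mean of a positive linear form over a finite down-closed subset of $\mathbb Z^k_+$ is at most $k/(k+1)$ times its maximum. We adapt his summation along lines to a minimum of linear forms in dimension $n+m$. The sparsity of reduced costs then removes the dependence on $m$.

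## 8 Conclusion

For nonnegative integer data, gap functions are characterized by zeros along rays and by subadditivity, with integer defect, on cones. This class is rich enough that ranking two models by expected gap over all hyper-rectangles is undecidable, while ranking them by extreme gaps is decidable. We leave open the smallest number of rows for which Theorem 5 holds. Other natural problems are to characterize gap functions with a prescribed number of variables, and to characterize those of mixed-integer programs.

## References

Ajayi, T., C. Thomas, A. J. Schaefer. 2022. The gap function: Evaluating integer programming models over multiple right-hand sides. *Operations Research*. doi:10.1287/opre.2020.2003.

Alfant, R. M., T. Ajayi, A. J. Schaefer. 2023. Evaluating mixed-integer programming models over multiple right-hand sides. *Operations Research Letters* **51**.

Basu, A., K. Martin, C. T. Ryan, G. Wang. 2019. Mixed-integer linear representability, disjunctions, and Chvátal functions: Modeling implications. *Mathematics of Operations Research* **44**(4) 1264–1285.

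Blair, C. E., R. G. Jeroslow. 1982. The value function of an integer program. *Mathematical Programming* **23**(1) 237–273.

Cox, D. A., J. B. Little, H. K. Schenck. 2011. *Toric Varieties*. American Mathematical Society.

Eisenbrand, F., G. Shmonin. 2008. Parametric integer programming in fixed dimension. *Mathematics of Operations Research* **33**(4) 839–850.

Gomory, R. E. 1965. On the relation between integer and noninteger solutions to linear programs. *Proceedings of the National Academy of Sciences* **53**(2) 260–265.

Hoşten, S., B. Sturmfels. 2007. Computing the integer programming gap. *Combinatorica* **27**(3) 367–382.

Hoşten, S., R. R. Thomas. 2003. Gomory integer programs. *Mathematical Programming* **96**(2) 271–292.

Ioannidis, Y. E., R. Ramakrishnan. 1995. Containment of conjunctive queries: Beyond relations as sets. *ACM Transactions on Database Systems* **20**(3) 288–324.

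Jeroslow, R. G. 1973. There cannot be any algorithm for integer programming with quadratic constraints. *Operations Research* **21**(1) 221–224.

Jones, J. P. 1982. Universal Diophantine equation. *Journal of Symbolic Logic* **47**(3) 549–571.

Matiyasevich, Y. V. 1970. Enumerable sets are Diophantine. *Soviet Mathematics Doklady* **11** 354–358.

Oertel, T., J. Paat, R. Weismantel. 2020. The distributions of functions related to parametric integer optimization. *SIAM Journal on Applied Algebra and Geometry* **4**(3) 422–440.

Presburger, M. 1929. Über die Vollständigkeit eines gewissen Systems der Arithmetik ganzer Zahlen, in welchem die Addition als einzige Operation hervortritt. *Comptes Rendus du I Congrès des Mathématiciens des Pays Slaves* 92–101.

Woods, K. 2015. Presburger arithmetic, rational generating functions, and quasi-polynomials. *Journal of Symbolic Logic* **80**(2) 433–449.

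Zhai, A. 2011. An asymptotic result concerning a question of Wilf. arXiv:1111.2779.

## A Section 2 Results

**Proof of Lemma 1.** (I) Let $H$ contain the coordinate forms and integer forms whose inequalities $h\ge0$ define the cones of the cover. Take a relative interior point $\beta$ of a cell and a cone $C$ of the cover containing $\beta$. Every $h\in H$ has a constant weak sign on the cell, and it vanishes on the cell if it vanishes at $\beta$. Thus $h(\beta)\ge0$ implies $h\ge0$ on the cell, so the cell lies in $C$.

(II) The first three properties are immediate. The bounds follow from $\big||h(\alpha+\beta)|-|h(\alpha)|\big|\le\|h\|_\infty|\beta|$.

(III) We have $L_H(\alpha+\beta)-L_H(\alpha)-L_H(\beta)=\sum_h\big(|h(\alpha)|+|h(\beta)|-|h(\alpha+\beta)|\big)$. All terms are nonnegative, and a term with $h(\alpha)h(\beta)<0$ is at least 2. $\square$

## B Section 3 Results

**Proof of Proposition 1.** *The matrix.* For distinct nonzero $\beta',\beta\in\mathbb Z^m_+$, write $\beta'\prec\beta$ if $\tau(\beta')=\tau(\beta)$, $\beta'\equiv\beta\pmod N$, and
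$$\operatorname{sgn}h(\beta')=\operatorname{sgn}h(\beta),\qquad|h(\beta')|\le|h(\beta)|\qquad\text{for all }h\in H.$$
There are finitely many combinations of a value of $\tau$, a residue, and a sign pattern. The map $\beta\mapsto(|h(\beta)|)_{h\in H}$ is injective, and every subset of $\mathbb Z_+^H$ has finitely many minimal elements (Dickson's lemma). Hence finitely many nonzero vectors are $\prec$-minimal. Let these be the columns of $A$.

*The integer program.* Let $f=L-g$ on $\mathbb Z^m_+$. By (iv), $f$ is integral. We have $f(0)=0$, and $f(\beta)\ge M|\beta|-M\ge0$ for $\beta\ne0$. Thus $(A,c)$ satisfies A1.

The function $f$ is superadditive. For compatible pairs, this follows from (iii), since $L$ is linear on cells. For other pairs, Lemma 1(III) and the superadditivity of the concave, positively homogeneous function $\psi$ give
$$f(\alpha+\beta)-f(\alpha)-f(\beta)\ge2M-g(\alpha+\beta)\ge0.$$
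Being nonnegative and superadditive, $f$ is nondecreasing. Every feasible integer $x$ therefore satisfies $c^Tx\le f(Ax)\le f(\beta)$, so $z_{IP}\le f$.

We prove $z_{IP}(\beta)\ge f(\beta)$ by induction on $|\beta|$. It holds if $\beta$ is zero or a column. Otherwise, take $\beta'\prec\beta$ and put $\alpha=\beta-\beta'$. Since $H$ contains the coordinate forms, $\alpha$ is a nonzero element of $N\mathbb Z^m_+$. By the definition of $\prec$, it is compatible with $\beta'$. Moreover, $g(\alpha)=0$ and $g(\beta')=g(\beta)$. Hence
$$f(\beta)=f(\beta')+f(\alpha)\le z_{IP}(\beta')+z_{IP}(\alpha)\le z_{IP}(\beta).$$

*The relaxation.* The function $L$ is concave, positively homogeneous, and nondecreasing. Every feasible real $x$ therefore satisfies $c^Tx\le\sum_jx_jL(a^j)\le L(Ax)\le L(\beta)$. Conversely, for integer $\beta$, (ii) gives $z_{LP}(\beta)\ge z_{IP}(N\beta)/N=L(\beta)$. Homogeneity and continuity yield $z_{LP}=L$ on $\mathbb R^m_+$. Thus $\Gamma=L-f=g$ on $\mathbb Z^m_+$. $\square$

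**Proof of Theorem 1.** *Necessity.* Clearing the denominators of a rational optimal solution of the relaxation gives (G1). The cones $C_k=\{\beta\ge0\mid z_{LP}(\beta)=\beta^Tv^k\}$ form a conic cover. For integer $\alpha,\beta\in C_k$,
$$\Gamma(\alpha)+\Gamma(\beta)-\Gamma(\alpha+\beta)=z_{IP}(\alpha+\beta)-z_{IP}(\alpha)-z_{IP}(\beta)\in\mathbb Z_+.$$

*Sufficiency.* By (G1), $g(0)=0$. By (G2), $kg(\beta)-g(k\beta)\in\mathbb Z_+$ for all $k\ge1$. Together with (G1), this shows that $g$ is nonnegative and rational. It follows that multiples of a zero of $g$ are zeros.

Apply Lemma 1(I) to the cover in (G2) to obtain an arrangement $H_0$. Its cells and their faces form a rational fan with support $\mathbb R^m_+$. Every rational fan has a unimodular refinement, that is, a refinement in which each cone is generated by part of a basis of $\mathbb Z^m$ (Cox et al. 2011, Section 11.1). Fix such a refinement $\Sigma$. Choose $N$ such that $g(Nr)=0$ for every primitive ray generator $r$ of $\Sigma$. Then $Ng(r)\in\mathbb Z$.

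Each $\beta\in\mathbb Z^m_+$ can be written as $\sum_ik_ir^i$, where $k_i\in\mathbb Z_+$ and the $r^i$ generate a cone of $\Sigma$. By (G2),
$$g(N\beta)=0,\qquad g(\beta)\equiv\sum_ik_ig(r^i)\pmod1,\qquad g(\beta)\le\sum_i(k_i\bmod N)\,g(r^i).\tag{1}$$
Thus $g$ is bounded with values in $\frac1N\mathbb Z$, so it takes finitely many values.

Let $\psi_0$ be the continuous function that is linear on each cone of $\Sigma$ and equals $g$ at the ray generators. By (1), $\psi_0-g$ is integral on $\mathbb Z^m_+$. Using Lemma 1(I), enlarge $H_0$ to an arrangement $H$ on whose cells $\psi_0$ is linear.

We claim that $\psi=\psi_0+KL_H$ is concave and nondecreasing for a large integer $K$. Monotonicity follows from Lemma 1(II), because $\psi_0$ is Lipschitz. For concavity, consider a facet shared by two full-dimensional cells and contained in $\{h=0\}$, where $h\in H$. Near its relative interior, $\psi_0$ is a linear form plus $t|h|$ for a constant $t$, while $L_H$ is a linear form minus $t'|h|$ with $t'\ge1$. Take $K$ larger than all of the finitely many constants $t$. A generic segment in the orthant meets cell boundaries only in relative interiors of such facets, so $\psi$ is concave along it. By continuity, $\psi$ is concave.

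Proposition 1 now applies with $\tau=g$ and any positive integer $M\ge\max g$. $\square$

**Proof of Corollary 1.** Blair and Jeroslow (1982) prove that a finite value function $\min\{\tilde c^Ty\mid\tilde Ay=\beta,\ y\ge0\text{ integer}\}$ with rational data agrees with a Gomory function wherever the program is feasible. After adding slack variables, this applies to $-z_{IP}$ on $\mathbb Z^m_+$. Hence $\Gamma=\beta^Tv^k-z_{IP}$ agrees with a Gomory function on $C_k\cap\mathbb Z^m$, as do its positive rational multiples. Also, $\Gamma$ is bounded.

Conversely, every Gomory function $G$ is subadditive and admits an $N$ such that
$$G(\mathbb Z^m)\subseteq\tfrac1N\mathbb Z,\qquad G(kN\beta)=kG(N\beta)\quad(\beta\in\mathbb Z^m,\ k\ge1).$$
Both claims follow by induction on the construction of $G$. The displayed properties persist when $N$ is replaced by a multiple, which handles combinations and maxima. For a ceiling, replace $N$ by $N^2$ and note that $G(N^2\beta)=NG(N\beta)$ is an integer.

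Choose one $N$ for all cones of the cover. Boundedness of $g$ forces $g(N\beta)=0$. Thus $Ng$ satisfies (G1) and (G2). $\square$

**Proof of Corollary 2.** Necessity follows from (G1), (G2), and $\Gamma\ge0$. For sufficiency, apply Theorem 1 to the function that is 0 on $S$ and 1 elsewhere. $\square$

## C Section 4 Results

Call an arrangement *separating* if compatible points of $\widehat{\mathcal B}(0,b)$ always lie on a common ray. Any arrangement can be enlarged to a separating one, because linearly independent $\alpha,\beta$ admit an integer form with $h(\alpha)>0>h(\beta)$.

**Proof of Theorem 2.** Necessity follows from (G2). For sufficiency, let $p$ range over the primitive vectors of $\widehat{\mathcal B}(0,b)$ and define
$$\psi(\beta)=\sum_pg(p)\max\Big\{0,\ \frac{|\beta|}{|p|}-|b|\sum_{i<j}|p_i\beta_j-p_j\beta_i|\Big\}.$$
If $\beta=kp\le b$, all terms except that of $p$ vanish, and $\psi(\beta)=kg(p)\equiv g(\beta)\pmod1$. The function $\psi$ is linear, with rational coefficients, on the cells of some separating arrangement.

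Extend $g$ to $\mathbb Z^m_+$ by setting $g(\beta)=\{\psi(\beta)\}$ outside $\widehat{\mathcal B}(0,b)$. Then $g\ge0$ and $g\equiv\psi\pmod1$. Condition (G1) holds because $\psi$ is positively homogeneous and rational on $\mathbb Z^m_+$.

For compatible $\alpha,\beta$, the number $g(\alpha)+g(\beta)-g(\alpha+\beta)$ is an integer. If $\alpha+\beta\le b$, then $\alpha$ and $\beta$ lie on a common ray, and this integer is nonnegative by hypothesis. Otherwise $g(\alpha+\beta)<1$, so the integer exceeds $-1$. Thus (G2) holds, and Theorem 1 applies. $\square$

**Proof of Corollary 3.** Under (II), $\Gamma=\varepsilon\lambda z_{LP}$, and $z_{LP}$ is a positive multiple of $|\beta|$ on each ray that meets the domain. Hence (G2) implies (I).

Assume (I), and let $H$ be separating. Take any rational $\varepsilon>0$ with $\varepsilon\lambda L_H\le1$ on the domain of $\lambda$. Choose a positive integer $M$ that makes $g=M\varepsilon\lambda L_H$ integral there, and set $g=0$ elsewhere on $\mathbb Z^m_+$. Since $L_H$ is a positive multiple of $|\beta|$ on each ray, $g$ is subadditive on compatible pairs. Apply Proposition 1 with $\psi=0$, $\tau=g$, and $N>\|b\|_\infty$. The resulting model has $\gamma=1-g/(ML_H)=1-\varepsilon\lambda$. $\square$

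## D Section 5 Results

**Proof of Theorem 3.** The graph of $z_{IP}$ on $\mathbb Z^m_+$ is definable directly from its definition. So is the graph of $z_{LP}=\min_k\beta^Tv^k$ after clearing denominators. Thus a gap function is bounded and has finitely many level sets, all definable. By (1), it vanishes on some $N\mathbb Z^m_+$. Differences inherit these properties, which proves necessity in (I). Sufficiency follows from (II).

To prove (II), describe the parts by inequalities $h(\beta)\ge k$ and congruences. Let $H$ be an arrangement containing these forms $h$. Let $N$ be a common multiple of $N_0$ and the moduli that exceeds every $|k|$. Define
$$\tau(\beta)=\Big(\beta\bmod N,\ \big(\max\{-N,\min\{N,h(\beta)\}\}\big)_{h\in H}\Big).$$
Then $\tau(\beta)$ determines the part containing $\beta$. Let $A$ be the matrix of Proposition 1 for $H,N,\tau$.

Given $d$, let $D=\max\{1,\max|d|\}$ and $M=4D(|H|+1)$. Let $\omega(\beta)$ be the number of $h\in H$ with $|h(\beta)|<N$. Define
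$$g(\beta)=\begin{cases}0,&\beta\in N\mathbb Z^m_+,\\ D\big(2|H|+3+2\omega(\beta)\big),&\text{otherwise,}\end{cases}\qquad g'=g+d.$$
Both functions are integral and depend only on $\tau$. They vanish on $N\mathbb Z^m_+$ and take values in $[M/2,M]$ elsewhere.

We check that both are subadditive on a compatible pair $\alpha,\beta$. If both vectors lie in $N\mathbb Z^m_+$, all three values are zero. If neither does, the values at $\alpha$ and $\beta$ sum to at least $M$.

Suppose that $\alpha\in N\mathbb Z^m_+$ and $\beta\notin N\mathbb Z^m_+$. For each $h$, we have $h(\alpha)\in N\mathbb Z$ and $|h(\alpha+\beta)|=|h(\alpha)|+|h(\beta)|$. If $h(\alpha)=0$ for every $h$ with $|h(\beta)|<N$, then $\tau(\alpha+\beta)=\tau(\beta)$, and subadditivity holds with equality. Otherwise $\omega(\alpha+\beta)\le\omega(\beta)-1$, so $g(\alpha+\beta)\le g(\beta)-2D$. Since $d(\alpha+\beta)-d(\beta)\le2D$, we also have $g'(\alpha+\beta)\le g'(\beta)$.

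Proposition 1 with $\psi=0$ gives explicit $c$ and $c'$ with gap functions $g$ and $g'$, and with $z_{LP}=z'_{LP}=ML_H$. Finally, for real $\beta\ge0$, we have $\Gamma'(\beta)-\Gamma(\beta)=z_{IP}(\lfloor\beta\rfloor)-z'_{IP}(\lfloor\beta\rfloor)=d(\lfloor\beta\rfloor)$. $\square$

## E Section 6 Results

**Proof of Theorem 4.** For $\alpha\in\widehat{\mathcal B}(0,b)$, let $\alpha^+=\min(\alpha+\mathbf 1,b)$ componentwise. On $\{\beta\in\mathcal B(0,b)\mid\lfloor\beta\rfloor=\alpha\}$, the function $z_{IP}$ is constant, while $z_{LP}$ has minimum $z_{LP}(\alpha)$ and supremum $z_{LP}(\alpha^+)$. As in Ajayi et al. (2022), the infimum of $\Gamma$ and the supremum of $\gamma$ over the hyper-rectangle therefore equal their discrete counterparts, and
$$\sup\Gamma=\max_\alpha\big(z_{LP}(\alpha^+)-z_{IP}(\alpha)\big),\qquad\inf\gamma=\min_{\alpha:\,z_{LP}(\alpha^+)>0}\frac{z_{IP}(\alpha)}{z_{LP}(\alpha^+)}.$$

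Each of the eight metrics is thus a maximum or minimum of $E$ or of $1-E/U$, over a finite set of $\alpha$ that is definable uniformly in $b$. Here $U$ is $z_{LP}(\alpha)$ or $z_{LP}(\alpha^+)$, and $E=U-z_{IP}(\alpha)$.

Let $N$ be a common denominator of the $v^k$. Then $NU$ and $NE$ have definable graphs, and $E$ lies in the computable finite set
$$\tfrac1N\mathbb Z\cap\big[0,\ |c|+\max_k|v^k|\big].$$
The comparisons $E\le E'$ and $EU'\le E'U$ are therefore definable, by a disjunction over the possible values of $E$ and $E'$. A comparison of two finite maxima, or two finite minima, is expressed by quantifiers over $\alpha$ and $\alpha'$. Hence dominance is an effectively constructed Presburger sentence, and it is decidable. $\square$

For Theorem 5, we first encode a polynomial by partial sums of a bounded function.

**Lemma 2.** *Fix $\nu,\delta\ge1$. There are finitely many subsets of $\mathbb Z_+^{\nu+\delta}$, each defined by a system of integer linear inequalities, with the following property. From $q\in\mathbb Z[x_1,\dots,x_\nu]$ of degree at most $\delta$, one can compute an integer combination $\sigma$ of their indicator functions such that $T(a)=\sum_{0\le\alpha\le a}\sigma(\alpha)$ satisfies:*

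*(I) If $q(x)\ge0$ for all integer $x\ge\mathbf 1$, then $T\ge0$ on $\mathbb Z_+^{\nu+\delta}$.*

*(II) Otherwise, $T(a)<0$ for some integer $a\ge\mathbf 1$.*

**Proof.** Write each monomial $\mu$ of degree at most $\delta$ as $\prod_{i=1}^\delta\ell_{\mu,i}(x)$, where each factor is a variable or the constant 1. For $x\ge\mathbf 1$, the set
$$R_\mu(x)=\{u\in\mathbb Z^\delta\mid0\le u_i\le\ell_{\mu,i}(x)-1\text{ for all }i\}$$
has $\mu(x)$ elements and lies in $[0,|x|-1]^\delta$. Let $q_\mu^+$ and $q_\mu^-$ be the positive and negative parts of the coefficient of $\mu$ in $q$. With brackets denoting indicators, put
$$\eta(x,u)=\sum_\mu\Big(q_\mu^+\,\big[u\in R_\mu(x)\big]-q_\mu^-\,\big[u-|x|\mathbf 1\in R_\mu(x)\big]\Big)$$
for $x\ge\mathbf 1$, and put $\eta(x,u)=0$ for all other $x\in\mathbb Z^\nu$. Define
$$\sigma(x,u)=\sum_{e\in\{0,1\}^\nu}(-1)^{|e|}\eta(x-e,u).$$
This is a combination of indicators of the required kind. By telescoping, $T(x,y)=\sum_{0\le u\le y}\eta(x,u)$, which is zero unless $x\ge\mathbf 1$.

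Let $x\ge\mathbf 1$. If the sum includes any negative term, then $y\ge|x|\mathbf 1$, so it includes all positive terms. Hence $T(x,y)\ge\min\{0,q(x)\}$. Moreover, $T(x,y)=q(x)$ when $y\ge2|x|\mathbf 1$. Both claims follow. $\square$

**Proof of Theorem 5.** Let $p$ be an integer polynomial in $\nu$ variables of degree at most $\delta_0$. Put $q=p^2-1$, $\delta=2\delta_0$, and $m=\nu+\delta+1$. Then $q\ge0$ on the positive integer vectors exactly when $p$ has no zero there. Take $\sigma$ and $T$ from Lemma 2. Let $S$ be the sum of the absolute values of the coefficients in $\sigma$, so that $|\sigma|\le S$.

*The models.* Write $\beta=(\alpha,t)\in\mathbb Z_+^{m-1}\times\mathbb Z_+$ and $\rho(\alpha)=1+\|\alpha\|_\infty$. For an integer $C\ge0$, define
$$d(\alpha,t)=\begin{cases}0,&t\text{ even},\\ C,&t\text{ odd and }t<2\rho(\alpha),\\ \sigma(\alpha),&t\text{ odd and }t>2\rho(\alpha).\end{cases}$$
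This function vanishes on $2\mathbb Z^m_+$. It is constant on the parts of a finite definable partition that depends on neither $p$ nor $C$. Theorem 3(II) supplies $A$ and $H$, and hence $\Lambda$, independently of $p$ and $C$. Now set $C=2\Lambda^2m(m+2)S$ and compute $c$, $c'$, and $M$.

*The metrics.* Consider the weight $w=1$ and the weights $w_\theta(\beta)=1/L_H(\beta+\theta)$ for $\theta\in[0,1]^m$. They are needed only where $t\ge1$, since $d=0$ elsewhere. Put
$$W_w(b)=\sum_{0\le\beta\le b}d(\beta)w(\beta).$$
We have $\Gamma'-\Gamma=d(\lfloor\cdot\rfloor)$ and, away from the origin, $\gamma-\gamma'=d(\lfloor\cdot\rfloor)/(ML_H)$. Up to positive factors, the advantages of $(A,c)$ over $(A,c')$ in the four expectation metrics, in the order of Table 1, are therefore
$$W_1(b),\qquad W_1(b-\mathbf 1),\qquad W_{w_0}(b),\qquad\int_{[0,1]^m}W_{w_\theta}(b-\mathbf 1)\,d\theta.\tag{2}$$

*Two estimates.* Let $\kappa=L_H(e_m)\ge1$, where $e_m$ is the last unit vector, and abbreviate $\rho=\rho(\alpha)$. Since $|(\alpha,0)+\theta|\le m\rho$, Lemma 1(II) gives
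$$0\le L_H((\alpha,t)+\theta)-\kappa t\le2\Lambda m\rho.$$
Consequently,
$$\sum_{t>2\rho}\Big|w_\theta(\alpha,t)-\frac1{\kappa t}\Big|\le2\Lambda m\rho\sum_{t>2\rho}\frac1{t^2}\le\Lambda m.\tag{3}$$
There are $\rho$ odd values $t<2\rho$, and each has $L_H((\alpha,t)+\theta)\le2\Lambda(m+2)\rho$. Thus
$$C\sum_{t<2\rho,\ t\text{ odd}}w_\theta(\alpha,t)\ge\frac C{2\Lambda(m+2)}=\Lambda mS.\tag{4}$$

*A decomposition.* Fix $(a,Z)\in\mathbb Z_+^{m-1}\times\mathbb Z_+$. For odd $t$, let $T_t$ be the sum of $\sigma(\alpha)$ over $0\le\alpha\le a$ with $2\rho(\alpha)<t$. Then $T_1=0$ and $T_{2k+1}=T(\min(a,(k-1)\mathbf 1))$ for $k\ge1$. Write
$$W_{w_\theta}(a,Z)=\sum_{t\le Z,\ t\text{ odd}}\frac{T_t}{\kappa t}+R_\theta(a,Z).\tag{5}$$
The remainder $R_\theta$ consists of the terms with $t<2\rho(\alpha)$, together with the errors from replacing $w_\theta$ by $1/(\kappa t)$ in the other terms.

A given $\alpha$ contributes an error only if $Z>2\rho(\alpha)$. In that case all terms of (4) are present, and by (3) they outweigh its total error. Hence $R_\theta\ge0$. Also, for fixed $a$, the remainder is bounded uniformly in $Z$ and $\theta$, by (3) and $w_\theta\le1$. For $w=1$, the same decomposition holds with $1$ in place of $1/(\kappa t)$ and with no errors.

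*The two cases.* If $p$ has no positive integer zero, every $T_t$ is nonnegative. By (5), all four quantities in (2) are nonnegative for every $b\ge\mathbf 1$.

If $p$ has such a zero, choose $a\ge\mathbf 1$ with $T(a)<0$. Then $T_t=T(a)$ for all large odd $t$. Because the sum of $1/t$ over odd $t$ diverges, $W_1(a,Z)$ and $W_{w_\theta}(a,Z)$ tend to $-\infty$ as $Z\to\infty$, uniformly in $\theta$. For large $Z$, dominance fails at $b=(a,Z)$ in the discrete metrics and at $b=(a,Z)+\mathbf 1$ in the continuous metrics.

In each of the four metrics, $(A,c)$ therefore dominates $(A,c')$ exactly when $p$ has no positive integer zero. $\square$

**Proof of Proposition 2.** Take $\sigma$, $T$, and $S$ as above. Consider one of the sets in Lemma 2, given by integer affine inequalities $\ell_i\le0$, and put $V=\sum_i\max\{0,\ell_i\}$. The function $\max\{V,1\}-V$ takes values in $[0,1]$ and equals the indicator of the set at points of $\mathbb Z_+^{\nu+\delta}$. Both $V$ and $\max\{V,1\}$ are maxima of finitely many integer affine functions.

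We can therefore compute $\varphi$ and $\varphi'$, each a minimum of finitely many integer affine functions, such that $\varphi'-\varphi=\sigma$ on $\mathbb Z_+^{\nu+\delta}$ and $|\varphi'-\varphi|\le S$ everywhere. After adding a common affine function, all their pieces have nonnegative coefficients and constant terms.

Maximize $t$ over nonnegative integer $(\alpha,t,u)$, subject to either of the systems
$$\alpha\le\beta,\quad2u\le1,\quad t\le\varphi(\alpha),\quad t\le\varphi'(\alpha)+2Su,$$
$$\alpha\le\beta,\quad2u\le1,\quad t\le\varphi(\alpha)+2Su,\quad t\le\varphi'(\alpha).$$
Both are finite linear systems. Integrality forces $u=0$, so their integer feasible sets coincide. Their relaxations have values $\varphi(\beta)$ and $\varphi'(\beta)$, attained with $u=1/2$ and $\alpha=\beta$. Thus $\Gamma'-\Gamma=\sigma$ at integer points, and dominance means that $T(b)\ge0$ for all integer $b\ge\mathbf 1$. By Lemma 2, this holds exactly when $p$ has no positive integer zero. $\square$

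## F Section 7 Results

**Proof of Theorem 6.** First let $\mathcal D=\widehat{\mathcal B}(0,b)$, and let $\Delta$ be the maximum of $\Gamma$ on $\mathcal D$. For $\beta\in\mathcal D$, let $y(\beta)=(x,s)\in\mathbb Z_+^{n+m}$ be the lexicographically smallest maximizer of $c^Tx$ subject to $Ax+s=\beta$. Let $Y=\{y(\beta)\mid\beta\in\mathcal D\}$.

The set $Y$ is down-closed, by a standard exchange argument (see Hoşten and Thomas 2003). Indeed, an integer vector $y'$ with $0\le y'\le y(\beta)$ has its right-hand side in $\mathcal D$. If some $y''$ were preferred to $y'$ for that right-hand side, then $y(\beta)-y'+y''$ would be preferred to $y(\beta)$.

Let $r^k=(A^Tv^k-c,\ v^k)\ge0$. Since $v^k$ is an extreme point in $\mathbb R^m$, at most $n$ entries of $r^k$ are nonzero. Put $G(y)=\min_k(r^k)^Ty$. Then $G(x,s)=z_{LP}(Ax+s)-c^Tx$, so $G(y(\beta))=\Gamma(\beta)$.

For $y\in Y$, let $y^{[i]}$ be the last point of $Y$ on the line through $y$ in direction $e_i$. If $G$ takes the values $G_0,\dots,G_h$ on the points of $Y$ along such a line, then $\sum_{j=1}^hj(G_j-G_{j-1})=\sum_{j=0}^h(G_h-G_j)$. Summing over all lines and directions gives
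$$\sum_{y\in Y}\ \sum_{i:\,y_i>0}y_i\big(G(y)-G(y-e_i)\big)=\sum_{y\in Y}\ \sum_{i=1}^{n+m}\big(G(y^{[i]})-G(y)\big).\tag{6}$$

Fix $y$, and let $r=r^k$ attain the minimum defining $G(y)$. Then $G(y)-G(y-e_i)\ge r_i$, so the inner sum on the left of (6) is at least $r^Ty=G(y)$. If $r_i=0$, then $G(y^{[i]})\le r^Ty^{[i]}=G(y)$. For the at most $n$ other indices, $G(y^{[i]})\le\Delta$. The inner sum on the right is thus at most $n(\Delta-G(y))$. Hence
$$\sum_{y\in Y}G(y)\le n\sum_{y\in Y}\big(\Delta-G(y)\big),$$
which is the claimed inequality.

For the hyper-rectangle, apply this result to $(kA,c)$ on $\widehat{\mathcal B}(0,kb)$, where the gap at $\beta$ is $\Gamma(\beta/k)$. On $\mathcal B(0,b)$, the function $\Gamma$ is bounded and is continuous outside finitely many hyperplanes. The discrete averages therefore converge to its uniform expectation as $k\to\infty$, and each discrete maximum is at most its supremum.

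For sharpness, take $m=1$ and $a^j=j+1$ for $j=1,\dots,n$. Let $c_j=j$ for $j<n$, $c_n=n+1$, and $b=n$. Then $z_{LP}(\beta)=\beta$, and $z_{IP}(\beta)=\beta-1$ for $\beta=1,\dots,n$. The gap on $\widehat{\mathcal B}(0,n)$ has maximum 1 and mean $n/(n+1)$. $\square$
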